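# Anchor Clients Determine the Worst-Case Sample Complexity of Noise-Free Federated Learning with Large Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning lets clients with different output categories save labeled data by sharing models. However, existing analyses quantify the saving only after assuming a form of relatedness, such as nearby models, clusters, or a common representation. In this paper, we determine the saving for every joint law $\mu$ of the labels that the clients assign to one input. We assume noise-free labels and a common input distribution, and we take the worst case over model classes of log-cardinality $d$. As $d$ grows, the number of examples needed to give every client cross-entropy loss $\epsilon$ has leading term $\kappa_\epsilon(\mu)\,d/\epsilon$, up to universal constants and a factor of two in $\epsilon$. Here $\kappa_\epsilon(\mu)$ is a number of *anchor clients*, defined from $\mu$ through conditional entropies. This leading term is attained without knowing $\mu$ and without joint training. In addition, we allow different model sizes and arbitrary input distributions when the labels obey a fixed relation. For small $\epsilon$ and large models, a Shearer-type linear program then gives the leading term within a factor of 24.

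## I. Introduction

Large models need many labeled examples, and organizations that solve related tasks would like to divide this cost. Their tasks are rarely identical. One client may distinguish a thousand categories in large images, while another distinguishes a few in small images.

ScalableFL [1] serves such clients with nested submodels and private output layers. Its analysis bounds the generalization gap through the distances between consecutive submodels. When these distances have a bounded sum, the bound for $M$ clients can be $\sqrt M$ times smaller than the usual bound for individual training. This compares two upper bounds under one kind of similarity. It leaves open how much a given federation can gain, and which way of sharing achieves that gain.

To answer these questions, we describe a federation by its *label law*, the joint distribution of the labels that all clients would give to the same random input. Pairwise distances, clusters and category hierarchies are all properties of this law. Our contributions, all for noise-free labels, are the following.

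- For a common input distribution and **every label law**, we give upper and lower bounds on the sample complexity, in the worst case over finite model classes of a given size (Theorem 1). Their leading terms in the model size agree up to universal constants and a constant factor in the accuracy. We treat both the worst client's loss under on-demand sampling and the weighted loss of [1] under passive sampling.
- We show that under on-demand sampling **joint training is unnecessary** for this leading term (Theorem 2). At each accuracy scale, $O(\kappa)$ clients train individually and the others fit output heads. The protocol does not know the label law. Its additional cost is independent of the model size. That cost is exponential for unrestricted heads and polynomial when heads of short description suffice.
- For different model sizes and arbitrary input distributions, with labels that obey a fixed relation, we determine the leading term for small loss and large models (Theorem 3). For clients with different category lists, it is governed by a weighted fractional set cover.

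## II. Related Works

**Nested and Nearby Models.** HeteroFL [2] and ScalableFL [1] extract local models from one global network. Chen et al. [3] give minimax rates for personalized federated learning in terms of a radius of heterogeneity. Section V-A shows that pairwise information cannot determine the gain of an individual federation.

**Shared Representations.** Baxter [4] and Maurer et al. [5] bound the cost of learning a common representation with private heads. Aliakbarpour et al. [6] characterize it by the VC dimension of the composite class. These results take the way of sharing as given.

**Collaborative and Lifelong Learning.** On-demand sampling comes from Blum et al. [7]. Deng and Qiao [8] treat clients served by $k$ classifiers. Balcan et al. [9] introduced a scheme that we also use: try the stored models first, and train from scratch only if they fail. It has been analyzed for majority votes [10], for linear features [11], and for general representations, with an overhead quadratic in a task-eluder dimension [12]. These lifelong methods see each task once, whereas we return to each client once per accuracy scale.

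**Information Between Tasks.** Tran et al. [13] bound transfer from one task to another by the conditional entropy of their labels. Tang et al. [14] select central tasks with a related pairwise cost, to bound the number of encoders for known distributions. Taskonomy [15] selects source tasks empirically. These works do not characterize sample complexity.

**Proposed Approach.** We replace the telescoping sum of distances in [1] with the chain rule for entropy, and we prove that the resulting count is also necessary. Table I summarizes the comparison. We use several classical tools:

- progressive mixtures [16] and localization of entropy [17];
- greedy conditioning, as in correlation rounding [18];
- Jeffrey's updating rule [19];
- Shearer and Brascamp–Lieb entropy inequalities [20], [21], and the duality argument behind size bounds for database joins [22].

**Table I.** Leading terms for model complexity $d$. Each row has its own parameter $k$. The first three concern classification error and omit logarithms.

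| | Relatedness | Leading term | General model classes | Lower bound for each label law |
|---|---|---|---|---|
| [10] | majority votes | $k^2d/\epsilon$ | √ | × |
| [11] | linear features | $k^{3/2}d/\epsilon$ | × | × |
| [8] | clusters | $kd/\epsilon$ | √ | × |
| This paper | any label law | $\kappa d/\epsilon$ | √ | √ |

## III. Methods

### A. Setting

Client $m\in[M]$ has a label set $\mathcal Y_m$ with at most $K$ categories, where $K\ge2$. It has a known class $\mathcal F_m$ of measurable functions $\mathcal X\to\mathcal Y_m$ and an unknown target $f_m\in\mathcal F_m$. An example of this client is $(X,f_m(X))$ with a fresh $X\sim P_m$.

We write $Y_m=f_m(X)$ and $Y_S=(Y_j)_{j\in S}$. A predictor $q(y|x)$ has loss
$$L_m(q)=\mathrm E[-\ln q(Y_m|X)].$$
A protocol repeatedly selects a client, possibly adaptively, and obtains one of its examples. Its cost is the total number of examples.

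Entropies are in nats, and $C$ is a universal constant that may change between occurrences. We fix $0<\epsilon\le1/2$ and set
$$\ell=\ln(MK/\epsilon),\qquad s=\lceil\log_2((\ln K)/\epsilon)\rceil .$$
The *scales* are $\tau=2^{s-1}\epsilon,\dots,2\epsilon,\epsilon$. At scale $\tau$ we reduce the losses from $2\tau$ to $\tau$. Uniform predictors have loss at most $\ln K\le2^s\epsilon$, so they start the process.

At scale $\tau$, let $\eta=\tau/20$. The *rounding* $[p]$ of a probability vector $p$ is the probability vector proportional to $\lfloor Kp(y)/\eta\rfloor+1$. There are finitely many rounded vectors. The normalizer is at most $K/\eta+K$, so
$$[p](y)\ge e^{-\eta}p(y),\qquad [p](y)\ge e^{-B},\qquad B:=\ln(K+K/\eta). \tag{1}$$

### B. Architecture Design

Suppose that the labels of a set $S$ of anchor clients nearly determine all other labels. A *head* $g(y|u,x)$ predicts a client's label from a value $u$ of $Y_S$.

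Feeding estimated anchor labels into the heads makes errors accumulate. For example, the parity of $k$ anchors can have $k$ times their error. Training each anchor $k$ times more accurately repairs this, at a cost quadratic in $k$.

Instead, we maintain a *belief* about the anchor labels and let other clients correct it. From the predictors $q_j$ of the previous scale, we start with
$$\rho(u|x)=\prod_{j\in S}q_j(u_j|x). \tag{2}$$
A client with head $g$ predicts
$$\hat q(y|x)=\sum_u\rho(u|x)\,g(y|u,x). \tag{3}$$
If this prediction is poor, the client trains its own model $p$, and the belief becomes
$$\rho'(u|x)=\rho(u|x)\sum_y\frac{p(y|x)\,g(y|u,x)}{\hat q(y|x)}. \tag{4}$$
We use rounded heads, so $\hat q>0$. Summing (4) over $u$ shows that $\rho'$ is a probability distribution.

The anchors and heads are unknown. The protocol has a family of possible sets $S$ and a finite list $\mathcal G_{S,m}$ of heads for each set and client. A *candidate* for client $m$ is specified by a set $S$, one head for each client that has already trained at this scale, and one head for $m$. It is the predictor $[\hat q]$ obtained from (2), the successive updates (4), and (3).

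### C. Optimization

Algorithm 1 uses an arbitrary single-client learner, called Local. Clients exchange predictors and never exchange examples.

> **Algorithm 1: AnchorFL.** Set $\delta'=\delta/(2sM)$. For each scale $\tau$, and for $m=1,\dots,M$:
> 1. Form the set $\mathcal H$ of candidates for client $m$.
> 2. Draw $\lceil20B\eta^{-1}\ln(2|\mathcal H|/\delta')\rceil$ examples of client $m$.
> 3. If some candidate has average loss at most $17\eta$ on them, adopt it.
> 4. Otherwise, run Local with target loss $\eta$ and failure probability $\delta'$, and adopt its output.
> 5. Publish the adopted predictor.

Algorithm 2 is our joint training routine. Its input is a prior $\pi$ on finitely many tuples $q=(q_1,\dots,q_M)$ of rounded predictors.

> **Algorithm 2: Mix$(\pi,\tau,\delta)$.** Set $b=\lceil4B\eta^{-1}\ln(M/\delta)\rceil$. For $m=1,\dots,M$:
> 1. Let $p=\sum_q\pi(q)q_m$. Draw an example $(x,y)$ of client $m$ and record the loss $-\ln p(y|x)$.
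> 2. Replace $\pi(q)$ by $\pi(q)q_m(y|x)/p(y|x)$.
> 3. Repeat steps 1 and 2 until this client has drawn at least $b$ examples and its average recorded loss is at most $14\eta$.
> 4. Output the average of the predictors $p$ used for this client.

## IV. Theoretical Analysis

Theorems 1 and 2 use the following assumption. All proofs are in Appendix A.

**Assumption 1 (Common input distribution).** All $P_m$ equal one unknown distribution $P$.

An *instance* is a pair $(P,f)$ with $f\in\prod_m\mathcal F_m$. Its *label law* $\mu$ is the distribution of $Y=(Y_1,\dots,Y_M)$.

Let $N(\mu,d,\epsilon)$ be the least $N$ with the following property. For all classes with $\ln|\mathcal F_m|\le d$, some protocol draws at most $N$ examples and, on every instance with label law $\mu$, achieves $\max_mL_m\le\epsilon$ with probability at least $2/3$. The protocol may depend on $\mu$ and on the classes.

For a probability vector $\alpha$ on $[M]$, we define a passive version $N^\alpha(\mu,d,\epsilon)$ by three changes:

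- The client of each example is drawn independently from $\alpha$.
- The classes satisfy $\sum_m\alpha_m\ln|\mathcal F_m|\le d$.
- The goal is $\sum_m\alpha_mL_m\le\epsilon$.

**Definition 1 (Anchor numbers).** Let $Y\sim\mu$ and $\gamma>0$. Let $W$ range over finite-valued random variables jointly distributed with $Y$. Set
$$k_\gamma(Y|W)=\min\{|S|:\ \max_mH(Y_m|W,Y_S)\le\gamma\}.$$
The *global anchor number* $k_\gamma(\mu)$ is this value for constant $W$. The *local anchor number* is
$$\kappa_\gamma(\mu)=\max\{k_\gamma(Y|W):\ \max_mH(Y_m|W)\le2\gamma\}.$$
For the passive version, draw $J_1,J_2,\dots$ independently from $\alpha$, independently of $(W,Y)$, and set
$$h_W(k)=H(Y_{J_{k+1}}\mid W,J_1,\dots,J_{k+1},Y_{J_1},\dots,Y_{J_k}),$$
$$\kappa^\alpha_\gamma(\mu)=\max_{W:\,h_W(0)\le2\gamma}\ \min\{k:h_W(k)\le\gamma\}.$$
This is finite, because $\sum_kh_W(k)\le H(Y)$.

The variable $W$ represents what has already been learned. Thus $\kappa_\gamma$ is the number of labels that must be revealed, in the worst state of knowledge, to bring every client's uncertainty from $2\gamma$ to $\gamma$.

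**Proposition 1.**

(a) Both $\kappa_\gamma$ and $\kappa^\alpha_\gamma$ are nonincreasing in $\gamma$.

(b) If $\max_mH(Y_m|W)\le2^j\gamma$, then $k_\gamma(Y|W)\le j\kappa_\gamma$. If $h_W(0)\le2^j\gamma$, then $h_W(j\kappa_\gamma^\alpha)\le\gamma$. Moreover, $\kappa_\epsilon\le k_\epsilon\le s\kappa_\epsilon$.

(c) There are $W$ and $S$ with $\max_mH(Y_m|W)\le2\gamma$, $|S|=\kappa_\gamma$, and $H(Y_S|W)\ge\gamma\kappa_\gamma$.

Our main result is the following.

**Theorem 1.** *Under Assumption 1, let $\mu$ be any label law, let $\sigma$ be the size of its support, and let $d\ge1$. Then*
$$\frac{\kappa_{2\epsilon}(\mu)\,d}{24\epsilon}-\frac{C\sigma(\sigma+M)\ln(d/\epsilon)}{\epsilon}\ \le\ N(\mu,d,\epsilon)\ \le\ \frac{C\big(\kappa_{\epsilon/2}(\mu)\,d+M\ell^2\big)}{\epsilon}.$$
*For every $\alpha$, the same inequalities hold for $N^\alpha$ with $\kappa^\alpha$ in place of $\kappa$. The lower bounds hold even if $P$ is known.*

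A single client needs order $d/\epsilon$ examples in the worst case. Therefore, a federation with large models costs as much as $\kappa$ individual clients, and no architecture or training method does better on all model classes. The constants do not depend on $M$, $K$ or $\mu$.

The two sides evaluate $\kappa$ at different accuracies, which matters near a jump of $\kappa$. Since $\kappa_\gamma$ is monotone, integer-valued and at most $M$, the two values coincide for all sufficiently small $\epsilon$. The lower bound is informative once $d/\ln(d/\epsilon)$ exceeds a constant multiple of $\sigma(\sigma+M)$. If all labels are coarsenings of one fine label, $\sigma$ is at most the number of fine categories. In general it can be exponential in $M$.

The next theorem removes both the knowledge of $\mu$ and the joint training. The classes need not be finite.

**Theorem 2.** *Under Assumption 1, suppose that Local reaches loss $\eta$ with probability at least $1-\delta'$ from $n_1(\eta)$ examples. In each case below, with probability at least $1-\delta$, Algorithm 1 gives every client loss at most $\epsilon$ and meets the stated bounds.*

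*(i) (Any label law.) With head lists that do not depend on $\mu$, Local is called at most $60\kappa_{\epsilon/2}(\mu)$ times per scale. The number of other examples is bounded in terms of $M,K,\epsilon,\delta$ alone. If $\ln|\mathcal F_m|\le d$, a suitable Local gives total cost at most*
$$C\kappa_{\epsilon/2}(\mu)\,d/\epsilon+c(M,K,\epsilon,\delta).$$

*(ii) (Restricted heads.) Let $k\ge1$, and let lists $\mathcal G_{S,m}$ of at most $G$ heads $g(y|u)$ be given for $|S|\le k$. Suppose that for some unknown $S$, each list $\mathcal G_{S,m}$ contains a head with $\mathrm E[-\ln g(Y_m|Y_S)]\le\epsilon/2$. Then Local is called at most $20k$ times per scale, and the total cost is at most*
$$20k\sum_{i=0}^{s-1}n_1\!\left(\frac{2^i\epsilon}{20}\right)+\frac{CM\ell}{\epsilon}\Big(k\ln(2MG)+\ln\frac s\delta\Big).$$
*If the heads of each client $m$ read only anchors $j\le m$, then client $m$ evaluates only local models trained by clients $j\le m$.*

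The term $c$ in (i) is exponentially large in $MK$, because the heads are unrestricted tables. In (ii), the first term is $O(kd/\epsilon)$ whenever $n_1(\eta)=O(d/\eta)$, however sensitive the heads are to errors in their inputs.

The last sentence of (ii) gives a scalable architecture. Order the clients by image size, with smaller images computable from larger ones. Each client then runs a prefix of the shared models, followed by its own head.

Finally, we drop Assumption 1 and allow different model sizes.

**Assumption 2 (Label relation).** There is a set $R\subseteq\prod_m\mathcal Y_m$ with $(f_1(x),\dots,f_M(x))\in R$ for every $x\in\mathcal X$. The distributions $P_m$ are arbitrary.

For $\mathbf d\in(0,\infty)^M$, define
$$\beta_R(\mathbf d)=\min\Big\{\sum_mc_md_m:\ c\ge0,\ \ H(Y)\le\sum_mc_mH(Y_m)\ \text{for all $R$-valued }Y\Big\}. \tag{5}$$

**Theorem 3.** *Suppose that Assumption 2 holds and $\ln|\mathcal F_m|\le d_m$.*

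*(i) A protocol that does not know $R$ achieves $\max_mL_m\le\epsilon$ with probability at least $2/3$, using at most*
$$\frac{2\beta_R(\mathbf d)}\epsilon+\frac{CM(|R|\ln K+\ell^2)}\epsilon$$
*examples. Each client evaluates only functions in its own class.*

*(ii) For every nonempty $R$ and every $\mathbf a\in(0,\infty)^M$, there is $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\mathbf d=t\mathbf a$ with $t\ge2$. For some classes and input distributions, every protocol that achieves this goal for all targets obeying $R$ needs at least*
$$\frac{\beta_R(\mathbf d)}{12\epsilon}-\frac{O_{R,\mathbf a}(\ln t)}\epsilon$$
*examples, even if it knows $R$ and the $P_m$.*

Part (i) applies directly to different input image sizes, because a client needs only the resolution that its own class reads.

## V. Results

We now evaluate the bounds in four settings. Let $h_2$ be the binary entropy function on $[0,1/2]$.

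### A. Equal Distances and Different Costs

Let $U$ be uniform on $\mathbb F_2^k$, and let $Y_m=\langle a_m,U\rangle$ for distinct nonzero vectors $a_1,\dots,a_M$ that span $\mathbb F_2^k$. Any $k$ with $\log_2(M+1)\le k\le M$ is possible. In every case, each pair of labels consists of two independent fair bits.

A basis determines all labels, while fewer than $k$ labels leave some client with entropy $\ln2$. By Proposition 1(a), $\kappa_\gamma=k$ for $\gamma\le(\ln2)/2$. Hence federations with identical pairwise laws have costs ranging from order $(d/\epsilon)\log M$ to order $(d/\epsilon)M$. No bound based on pairwise statistics is sharp for all of them.

### B. Chains of Nearby Models

Let the labels lie in $\{0,1\}$ and suppose that $\sum_{j\ge2}\|f_j-f_{j-1}\|_{L^2(P)}\le V$. This is the condition of [1], imposed on the targets.

Choose $r$ with $h_2(r^2)=\epsilon$. Take the first client as an anchor, and add an anchor whenever the distance traveled since the last one exceeds $r$. Fano's inequality gives
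$$\kappa_\epsilon\le k_\epsilon\le1+V/r=O\big(1+V\sqrt{\ln(1/\epsilon)/\epsilon}\big).$$
For $\epsilon\le(\ln2)/2$ and enough clients, a chain of independent bits of entropy $2\epsilon$ attains this order. For fixed $V>0$, the worst-case leading term is therefore of order $d\,\epsilon^{-3/2}\sqrt{\ln(1/\epsilon)}$ as $\epsilon\to0$.

### C. Different Category Lists

Let each input have a fine category $U\in\{0,1,\dots,n\}$, where $0$ is background. Client $m$ reports $U$ if $U\in A_m$ and reports $0$ otherwise. Assume that the lists $A_m\subseteq[n]$ cover $[n]$. Then
$$\beta_R(\mathbf d)=\min\Big\{\sum_mc_md_m:\ c\ge0,\ \sum_{m:\,i\in A_m}c_m\ge1\ \text{for all }i\in[n]\Big\}.$$
Taking $U$ uniform on $\{0,i\}$ shows that each constraint is necessary. Conversely, Shearer's inequality [20] states that such weights satisfy $H(V_1,\dots,V_n)\le\sum_mc_mH(V_{A_m})$ for every finite-valued random vector $V$. We apply it to $V_i=\mathbf 1\{U=i\}$.

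This family also shows why Definition 1 needs $W$. Let $U$ be uniform on $\mathbb F_2^t$, with one client for each $a\ne0$ and $A_a=\{v:\langle a,v\rangle=1\}$. The weights $c_a=2^{1-t}$ are feasible, so $H(Y|W)\le2\max_aH(Y_a|W)$. Proposition 1(c) then gives $\kappa_\gamma\le4$ for all $\gamma$.

In contrast, fewer than $t$ lists miss some $v\ne0$. A client whose list contains $v$ then retains entropy at least $2^{1-t}\ln2$. At $\epsilon=2^{-t}$ we get $k_\epsilon\ge t$ and $s=O(t)$. Thus the factor $s$ in Proposition 1(b) is attained up to a constant.

### D. VC Classes and Classification Error

Consider binary labels, classes of VC dimension at most $d$, and target error probability $\epsilon$ with $h_2(\epsilon)\le1/2$. Under Assumption 1, as $d\to\infty$, the worst-case cost lies between
$$\Omega\!\left(\frac{\kappa_{2h_2(\epsilon)}(\mu)\,d}{\epsilon\ln(1/\epsilon)}\right)\qquad\text{and}\qquad O\!\left(\frac{\kappa_{\epsilon/4}(\mu)\,d\ln(1/\epsilon)}{\epsilon}\right)+o(d).$$

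For the lower bound, a class with at most $2^d$ members has VC dimension at most $d$, and error at most $\epsilon$ yields a predictor of loss at most $h_2(\epsilon)$. Theorem 1 applies.

For the upper bound, use Theorem 2(i) with target loss $\epsilon/2$ and predict the likelier label. As Local, take Hanneke's learner [23], which reaches error $p$ from $O((d+\ln(1/\delta'))/p)$ examples, and choose $h_2(p)=\eta$.

## VI. Conclusions

For noise-free clients with a common input distribution and large models, the local anchor number determines the worst-case cost of federated learning, up to constant factors in cost and accuracy. Under on-demand sampling, individually trained models combined by output heads attain this cost. For different model sizes and input distributions under a label relation, the program (5) plays the same role at small loss.

These results concern labeled examples. Our protocols use exhaustive search and carry no formal privacy guarantee, and a particular model class can be easier than the worst case. Label noise remains open, as does a characterization for each label law with individually prescribed model sizes.

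## Appendix A: Proofs of the Theorems

Lemmas 1–4 are stated and proved in Appendix B.

### Proof of Proposition 1

(a) Toss an independent coin with success probability $\omega$. Let $W'$ reveal the coin, together with $W$ on success and $Y$ on failure. This multiplies every conditional entropy in Definition 1 by $\omega$. Hence $\kappa_{\omega\gamma}\ge\kappa_\gamma$, and likewise for $\kappa^\alpha$.

(b) Apply the definition at accuracies $2^{j-1}\gamma,\dots,\gamma$. After each step, append the revealed labels to $W$. By (a), each step reveals at most $\kappa_\gamma$ labels.

In the passive version, also append the indices. Appending $k$ pairs $(J_i,Y_{J_i})$ changes $h_W(\cdot)$ into $h_W(k+\cdot)$, and $h_W$ is nonincreasing. The same argument therefore applies.

Constant $W$ gives $k_\epsilon\le s\kappa_\epsilon$. Finally, $\kappa_\epsilon\le k_\epsilon$ because conditioning reduces entropy.

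(c) Take a maximizing $W$. Every set of fewer than $\kappa_\gamma$ clients leaves some client with conditional entropy above $\gamma$. Add such a client $\kappa_\gamma$ times and use the chain rule. ∎

### Proof of the upper bound in Theorem 1

Merge inputs on which all functions of all classes agree, so that $\mathcal X$ is finite. Put $\kappa=\kappa_{\epsilon/2}(\mu)$ and $\delta=1/(6s)$.

Fix a scale $\tau$. Let $\Theta$ be the set of instances with label law $\mu$ on which all current predictors have loss at most $2\tau$. The protocol knows $\Theta$. If the earlier scales succeeded, $\Theta$ contains the true instance.

Let $\mathcal Q$ be the finite set of tuples of rounded predictors. For a probability vector $\lambda$ on $[M]$, call $q\in\mathcal Q$ *$\lambda$-good* for an instance if $\sum_m\lambda_mL_m(q_m)\le12\eta$ on that instance.

**Step 1: a prior for each $\lambda$.** We claim that some distribution $\pi_\lambda$ on $\mathcal Q$ satisfies
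$$\pi_\lambda\{q:\ q\text{ is $\lambda$-good for }\theta\}\ge e^{-2\kappa d}/11\qquad\text{for all }\theta\in\Theta. \tag{6}$$

There are finitely many distinct sets of good tuples, so the minimax theorem for finite games applies. It suffices to show that, for every finitely supported distribution on $\Theta$, one fixed $q$ is good with the probability in (6).

Draw $(P,f)$ from such a distribution, draw $X\sim P$, and set $Y=f(X)$. Every instance has label law $\mu$, so $Y\sim\mu$. The current predictors show that $H(Y_m|X)\le2\tau$ for all $m$.

Apply Proposition 1(b) with $W=X$, $\gamma=\tau/2$ and $j=2$. It gives a set $S$ with $|S|\le2\kappa$ and
$$H(Y_m|X,f_S)\le H(Y_m|X,Y_S)\le\tau/2=10\eta\qquad\text{for all }m.$$
The first inequality holds because $Y_S$ is determined by $X$ and the functions $f_S$.

Thus the predictors $\Pr(Y_m=y\mid X=x,f_S)$ have expected $\lambda$-weighted loss at most $10\eta$. By Markov's inequality, this loss is at most $11\eta$ with probability at least $1/11$. Their roundings are then $\lambda$-good. These predictors depend only on $f_S$, which takes at most $e^{2\kappa d}$ values. One of the values gives the required $q$.

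**Step 2: learning.** Let $n=\lceil C_0(\kappa d+M\ell^2)/\tau\rceil$ for a large universal $C_0$. There are at most $(n+1)^M$ vectors $\lambda$ for which $n\lambda$ has integer entries. Let $\pi$ be the average of their priors $\pi_\lambda$. Run Mix$(\pi,\tau,\delta)$, and abort if it draws $n$ examples.

For each such $\lambda$, let $Q_\lambda$ be $\pi_\lambda$ conditioned on being $\lambda$-good for the true instance. Let $(x_t,y_t)$ be the $t$-th example and $m_t$ its client. Put
$$\xi_t^\lambda=\mathrm E_{q\sim Q_\lambda}[-\ln q_{m_t}(y_t|x_t)]\in[0,B].$$
If $n$ examples are drawn, then Lemma 2(b), inequality (6) and Jensen's inequality give, for every $\lambda$,
$$14\eta(n-Mb)\le2\kappa d+\ln11+M\ln(n+1)+\sum_{t\le n}\xi^\lambda_t .$$
By Lemma 1 and a union bound, outside an event of probability $\delta$, every $\lambda$ also satisfies
$$\sum_{t\le n}\xi_t^\lambda\le1.05\sum_{t\le n}\mathrm E_{q\sim Q_\lambda}L_{m_t}(q_{m_t})+20B\ln\frac{(n+1)^M}\delta .$$

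Choose $\lambda$ to be the realized frequencies of $m_1,\dots,m_n$. The first term on the right is then at most $12.6\eta n$. We have $B=O(\ell)$ and $\eta b=O(\ell^2)$. With $A=(20B+1)M$, it follows that
$$1.4\eta n\le2\kappa d+A\ln(n+1)+CM\ell^2 .$$
Moreover,
$$A\ln(n+1)\le\eta(n+1)+A\ln(A/\eta)\le\eta n+CM\ell^2.$$
Hence $0.4\eta n\le2\kappa d+CM\ell^2$, which is false for large $C_0$.

The run therefore aborts with probability at most $\delta$. By Lemma 2(a), the scale fails with probability at most $2\delta$. All $s$ scales succeed with probability at least $2/3$, and $\sum_\tau1/\tau\le2/\epsilon$ gives the stated cost.

**Passive version.** Define $\Theta$ by $\sum_m\alpha_mL_m\le2\tau$, and use only $\lambda=\alpha$. In Step 1, put $k=2\kappa^\alpha_{\epsilon/2}$ and $S=\{J_1,\dots,J_k\}$. Proposition 1(b) gives $h_X(k)\le10\eta$. The weighted loss is thus at most $11\eta$ with probability at least $1/11$, over both $S$ and the instance.

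The sum $\sum_{j\in S}\ln|\mathcal F_j|$ has mean at most $kd$, so it exceeds $22kd$ with probability at most $1/22$. Fixing a suitable $S$ gives (6) with right-hand side $e^{-22kd}/22$. Now run Step 2 with a single client whose input is the pair $(m,X)$. ∎

### Proof of the lower bound in Theorem 1

Let $k=\kappa_{2\epsilon}(\mu)$. Proposition 1(c) gives $W$ and $S$ with
$$\max_mH(Y_m|W)\le4\epsilon,\qquad|S|=k,\qquad H(Y_S|W)\ge2\epsilon k.$$
The law $\mu$ and these $M+1$ entropies are averages over the values of $W$. By Carathéodory's theorem, we can preserve all of them with a $W$ that takes at most $\sigma+M+1$ values.

Use the construction of Lemma 3 with $D=d/(4\epsilon)$ and all $\omega_m=1$. Every outcome has label law exactly $\mu$, and $\ln|\mathcal F_m|\le DH(Y_m|W)\le d$. Put $\Delta=\sigma(\sigma+M)\ln(d/\epsilon)$. Parts (b) and (c) of the lemma give
$$H(F_S)\ge2\epsilon kD-C\Delta,\qquad H(F_S|Z,\mathcal E)\le\epsilon kD.$$
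Part (d) then gives
$$4\epsilon N\ge\tfrac23\epsilon kD-C\Delta=kd/6-C\Delta.$$

For the passive version, let $k=\kappa^\alpha_{2\epsilon}$ and take a maximizing $W$. Then $h_W(0)\le4\epsilon$ and $h_W(i)>2\epsilon$ for $i<k$. For the independent random set $S=\{J_1,\dots,J_k\}$, the chain rule gives
$$\mathrm E_SH(Y_S|W)=\sum_{i<k}h_W(i)\ge2\epsilon k.$$
Preserve this average in the Carathéodory step. We have $\sum_m\alpha_m\ln|\mathcal F_m|\le Dh_W(0)\le d$. Also,
$$\mathrm E_SH(F_S|Z,\mathcal E)\le k\sum_m\alpha_mH(F_m|Z,\mathcal E)\le\epsilon kD.$$
Averaging Lemma 3(d) over $S$ completes the proof. ∎

### Proof of Theorem 2

Each candidate set is fixed before its test examples are drawn. By Lemma 1 and a union bound, with probability at least $1-\delta$, all calls to Local succeed and every candidate satisfies
$$0.95L_m\le\hat L_m+\eta,\qquad\hat L_m\le1.05L_m+\eta,$$
where $\hat L_m$ is its average test loss. We work on this event. An adopted candidate has loss at most $18\eta/0.95<\tau$. Hence every scale ends with all losses at most $\tau$.

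**Counting the calls.** Fix a scale. Suppose that the lists contain a set $S$ and rounded heads $g_m$ with
$$\mathrm E[-\ln g_m(Y_m|Y_S,X)]\le11\eta\qquad\text{for all }m. \tag{7}$$
Follow the belief built from this set and these heads, and define
$$\Phi(\rho)=\mathrm E[-\ln\rho(Y_S|X)]\ge0.$$
By (2), initially $\Phi\le2\tau|S|=40\eta|S|$.

Suppose that client $m$ calls Local. The candidate $[\hat q]$ for these choices was rejected, so its loss exceeds $16\eta/1.05>15\eta$. By (1), $L_m(\hat q)>14\eta$. Keeping only the term $y=Y_m$ in (4) gives
$$\Phi(\rho')\le\Phi(\rho)+L_m(p)+\mathrm E[-\ln g_m(Y_m|Y_S,X)]-L_m(\hat q)<\Phi(\rho)-2\eta.$$
There are therefore at most $20|S|$ calls at this scale.

**Part (i).** Let $w(x)=([q_m(\cdot|x)])_{m\in[M]}$ collect the rounded predictions of the previous scale. Allow every $S\subseteq[M]$. As heads, allow all tables that map $(w(x),u)$ to a rounded vector. The number of these tables is bounded in terms of $M,K,\epsilon$, which bounds the cost of the tests.

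For $W=w(X)$ we have $H(Y_m|W)\le2\tau+\eta\le4\tau$. Proposition 1(b) gives $S$ with $|S|\le3\kappa_{\epsilon/2}$ and $H(Y_m|W,Y_S)\le\tau/2$ for all $m$. The rounded conditional distributions satisfy (7). This proves the bound on the calls.

For finite classes, let Local be Mix for a single client, with the prior obtained by rounding a uniformly random member of its class. By Lemma 2, a call costs at most $2d/\eta$ examples plus a term independent of $d$. Summing over the scales proves (i).

**Part (ii).** Round the given heads at each scale. Since $\epsilon/2+\eta\le11\eta$, condition (7) holds with $|S|\le k$. There are at most $20k$ calls per scale, so $|\mathcal H|\le(M+1)^kG^{20k+1}$ at every test. Summing the test sizes gives the stated cost.

Finally, suppose that the heads of each client $m$ read only anchors $j\le m$. When client $m$ is reached, no update has involved an anchor $j>m$. The belief is therefore the product of $\prod_{j\in S,\,j>m}q_j(u_j|x)$ and a factor built from predictors of clients $j\le m$. The former factor sums to one in (3). Induction over the scales proves the last claim. ∎

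### Proof of Theorem 3

**Part (i).** Let $T_R$ be the set of tuples in $\prod_m\mathcal F_m$ that obey $R$. Lemma 4, applied to a uniform element of $T_R$, gives $\ln|T_R|\le\beta_R(\mathbf d)$.

Give each nonempty relation $R'$ the weight $(2K^M)^{-|R'|}$. These weights sum to at most one. Spread each weight uniformly over $T_{R'}$ when that set is nonempty, normalize, and round the resulting deterministic predictors. The rounded true tuple has prior mass at least $e^{-\Lambda}$, where
$$\Lambda=\beta_R(\mathbf d)+|R|\ln(2K^M).$$
Lemma 2 with $\tau=\epsilon$ and $\delta=1/3$ proves (i).

**Part (ii).** We may assume $\beta_R(\mathbf a)>0$. For $\mathbf b\ge0$, define
$$v(\mathbf b)=\sup\{DH(Y|W):\ D\ge0,\ Y\text{ is $R$-valued},\ DH(Y_m|W)\le b_m\text{ for all }m\}.$$
This function is positively homogeneous and lies between $0$ and $\sum_mb_m$. It is superadditive: mix two feasible laws in proportion to their values of $D$, and let $W$ reveal the component. Hence $v$ is concave and has a supergradient $c$ at the interior point $\mathbf a$.

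Homogeneity gives $v(\mathbf a)=c\cdot\mathbf a$ and $0\le v(\mathbf b)\le c\cdot\mathbf b$ for all $\mathbf b\ge0$. In particular $c\ge0$. Taking $b_m=H(Y_m)$ shows that $c$ is feasible in (5). Thus $v(\mathbf a)\ge\beta_R(\mathbf a)$.

Choose $(D_0,W,Y)$ feasible for $\mathbf a$ with $D_0H(Y|W)\ge\frac34\beta_R(\mathbf a)$. Use Lemma 3 with
$$D=tD_0,\qquad\omega_m=4\epsilon D/d_m=4\epsilon D_0/a_m.$$
We have $\omega_m\le1$ for $\epsilon\le\epsilon_0:=\min_ma_m/(4D_0)$. Also $\ln|\mathcal F_m|\le d_m$ and $\omega_mH(Y_m|W)\le4\epsilon$.

Lemma 3(c) gives $H(F_m|Z,\mathcal E)\le D\epsilon/\omega_m=d_m/4$. Apply Lemma 4 to the conditional laws of $F$, with an optimal $c$ in (5). This gives $H(F|Z,\mathcal E)\le\beta_R(\mathbf d)/4$. Parts (b) and (d) of Lemma 3, with $S=[M]$, now yield
$$4\epsilon N\ge\tfrac23\big(\tfrac34-\tfrac14\big)\beta_R(\mathbf d)-O_{R,\mathbf a}(\ln t).\qquad∎$$

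## Appendix B: Auxiliary Lemmas

**Lemma 1 (Concentration).** *Let $\xi_t\in[0,B]$ be adapted, with conditional means $z_t$ given the past. Each of the following holds for all $n$ simultaneously with probability at least $1-\delta$:*
$$\sum_{t\le n}\xi_t\le1.05\sum_{t\le n}z_t+20B\ln\frac1\delta,\qquad0.95\sum_{t\le n}z_t\le\sum_{t\le n}\xi_t+20B\ln\frac1\delta .$$

*Proof.* Let $a=\pm1/20$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
$$\exp\Big(\sum_{t\le n}\big(a\xi_t-(a+a^2)z_t\big)/B\Big)$$
is a nonnegative supermartingale that starts at one. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. ∎

For a process that stops, we apply the lemma with $\xi_t=0$ after the stopping time.

**Lemma 2 (Properties of Mix).** *The following hold for arbitrary $P_m$.*

*(a) With probability at least $1-\delta$, every output predictor has loss at most $\tau$.*

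*(b) If at least $n$ examples are drawn, the initial prior satisfies*
$$14\eta(n-Mb)\le-\ln\sum_q\pi(q)\prod_{t\le n}q_{m_t}(y_t|x_t).$$

*(c) If the rounded true tuple has prior mass at least $e^{-\Lambda}$, at most $2\Lambda/\tau+2Mb$ examples are drawn.*

*Proof.* (a) The recorded losses lie in $[0,B]$. Apply Lemma 1 to each client with failure probability $\delta/M$. If the client stops after $n'\ge b$ examples, then
$$0.95\sum_tz_t\le14\eta n'+20B\ln(M/\delta)\le19\eta n'.$$
By convexity, the averaged predictor has loss at most $20\eta=\tau$.

(b) The recorded losses telescope to the right-hand side. A client that contributed $n'>b$ of the examples did not stop after $n'-1$ of them. Its recorded losses therefore sum to at least $14\eta(n'-b)$. This bound is trivial for $n'\le b$. Sum over the clients.

(c) By (1), the rounded true tuple loses at most $\eta$ on each example. Part (b) gives $14\eta(n-Mb)\le\Lambda+\eta n$, which implies the claim. ∎

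**Hard instances.** Let $(W,Y)$ have a law $\nu$ with $r$ support points, and let $D>0$. Partition $[0,1]$ as follows. For each pair $(w,y)$, take $\lfloor D\nu(w,y)\rfloor$ *cells* of length $1/D$, and one remainder interval that brings their total length to $\nu(w,y)$. Give all of them the mark $w$ and the label vector $y$.

Now permute the label vectors uniformly among the cells of each mark. This defines a fixed marking $w(x)$ and a random function $F=(F_1,\dots,F_M)$. Add a point $\star$ with a fixed label vector from the support of $Y$. Let $\mathcal F_m$ be the set of possible values of $F_m$, and let
$$P_m=\omega_m\,\mathrm{Unif}[0,1]+(1-\omega_m)\delta_\star,\qquad0<\omega_m\le1.$$

Consider a protocol that draws at most $N$ examples from the random target $F$. Let $Z$ be its transcript, including its internal randomness, and let $\mathcal E$ be its success event. Suppose that $\Pr(\mathcal E)\ge2/3$. We write $H(\cdot|Z,\mathcal E)$ for conditional entropy under the law conditioned on $\mathcal E$.

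**Lemma 3.**

*(a) For every outcome of $F$ and uniform $X$, the pair $(w(X),F(X))$ has law $\nu$.*

*(b) Each $F_S$ is uniform on its range, and*
$$DH(Y_S|W)-Cr\ln(D+2)\le H(F_S)\le DH(Y_S|W).$$

*(c) The output $\hat q_m$ satisfies $H(F_m|Z,\mathcal E)\le(D/\omega_m)\,\mathrm E[L_m(\hat q_m)\mid\mathcal E]$.*

*(d) Suppose that $\omega_mH(Y_m|W)\le4\epsilon$ for all $m$, or on $\alpha$-average under passive sampling. Then for every $S$,*
$$4\epsilon N\ge\tfrac23\big(H(F_S)-H(F_S|Z,\mathcal E)\big)-\ln2 .$$

*Proof.* (a) The permutations preserve the total length carrying each pair $(w,y)$.

(b) For a vector $a\ge0$ with sum $|a|$, put $\phi(a)=|a|\ln|a|-\sum_ia_i\ln a_i$. This function is nondecreasing in each coordinate.

Fix a mark $w$. Let $a_u=D\Pr(W=w,Y_S=u)$, and let $n_u\le a_u$ count the cells with this mark and restricted label $u$. On these cells, $F_S$ is a uniform arrangement with counts $n$. If $a$ has $r_w$ nonzero entries, the standard type-class estimate [24] places the number of arrangements between $(|n|+1)^{-r_w}e^{\phi(n)}$ and $e^{\phi(n)}$.

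Since $n_u$ is an integer, $n_u\ln n_u-a_u\ln a_u\le1/e$. Hence
$$0\le\phi(a)-\phi(n)\le(|a|-|n|)\big(1+\ln(D+1)\big)+r_w/e.$$
Now sum over the marks. The values $\phi(a)$ sum to $DH(Y_S|W)$, while $r_w$ and $|a|-|n|$ each sum to at most $r$.

(c) Average $\hat q_m$ over each cell and take the product over the cells. This is a distribution $Q$ on labelings of the cells, determined by $Z$. By Jensen's inequality,
$$-\ln Q(F_m)\le D\int_0^1-\ln\hat q_m(F_m(x)|x)\,dx\le\frac{D}{\omega_m}L_m(\hat q_m).$$
Conditional entropy is at most the expected loss of any such distribution.

(d) Pad the run to exactly $N$ examples. Given the past, the next client and input carry no information about $F$. Therefore
$$I(F;Z)\le\sum_{t\le N}H(y_t\mid\text{past},m_t,x_t).$$
Bound each term by the loss of the fixed predictor $\Pr(Y_m=y\mid W=w(x))$, extended to predict the known label at $\star$. By (a), this loss equals $\omega_mH(Y_m|W)$ for every outcome of $F$. Adaptive selection of clients thus cannot raise it above $4\epsilon$, and $I(F;Z)\le4\epsilon N$. Under passive sampling, the $\alpha$-average gives the same bound.

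Since $F_S$ is uniform on its range,
$$H(F_S|Z)\le\ln2+\Pr(\mathcal E)H(F_S|Z,\mathcal E)+(1-\Pr(\mathcal E))H(F_S),$$
and $H(F_S|Z,\mathcal E)\le H(F_S)$. Combining these facts with $I(F_S;Z)\le I(F;Z)$ and $\Pr(\mathcal E)\ge2/3$ proves (d). ∎

**Lemma 4 (Tensorization).** *Let $c$ be feasible in (5). Every random tuple of functions $F$ that has finite range and obeys $R$ satisfies $H(F)\le\sum_mc_mH(F_m)$.*

*Proof.* Choose points $x_1,\dots,x_n$ that separate the possible values of $F$. Apply the constraint in (5) to each conditional law of $F(x_i)$. The chain rule gives
$$H(F)=\sum_iH\big(F(x_i)\mid F(x_{<i})\big)\le\sum_mc_m\sum_iH\big(F_m(x_i)\mid F(x_{<i})\big).$$
Conditioning only on $F_m(x_{<i})$ cannot decrease the terms of the inner sum. That sum is therefore at most $H(F_m)$. ∎
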